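# A One-Step Proof of PAC Learning in Stochastic Games with Temporal Logic Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit a theorem of Wen and Topcu on turn-based stochastic Büchi games with unknown rewards and transition probabilities. It says that a learner can hold a memoryless almost-sure winning strategy at all times and, with high probability, be ε-optimal for the discounted reward at all but polynomially many steps. We give a short, self-contained proof. It replaces the explore-or-exploit analysis of R-max by one inequality between consecutive time steps, which is summed and combined with Markov's inequality. The environment is arbitrary, and so is the learner's choice among winning strategies. The printed pseudocode needs three small corrections, and we show by example that the theorem fails if any one of them is omitted.

## 1 Introduction

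A controller that learns from rewards may also have to respect a temporal logic specification while it learns. When the specification is given by a deterministic Büchi automaton, a product construction turns this into a learning problem in a stochastic Büchi game. Wen and Topcu [2016, Theorem 1] give a probably approximately correct (PAC) guarantee for this problem. They bound the loss caused by mixing a greedy strategy with a winning one, and then follow the correctness argument for R-max.

That argument has several layers. It truncates returns to a finite horizon and introduces an auxiliary model that is exact on the known state-action pairs. A simulation lemma compares this model with the learned one, and an explore-or-exploit lemma compares it with the true one. A second concentration argument, over blocks of steps, then counts the attempts at exploration.

In this paper we track one number instead: the amount by which the model's value exceeds the future reward, beyond a tolerance of $\varepsilon/3$. Unless an unknown pair is played, this excess must grow geometrically in expectation. It is bounded, and unknown pairs are played a bounded number of times, so its expected sum over all time is bounded. This gives the theorem with no truncation, auxiliary model, blocks of steps or separate near-optimality lemma for the mixed strategy. Of the simulation lemma, only a three-line optimism bound remains.

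**Related work** The explore-or-exploit method comes from [Kearns and Singh, 2002; Brafman and Tennenholtz, 2002], with discounted treatments in [Kakade, 2003; Strehl *et al.*, 2009]. Wen and Topcu defer their proof to a technical version and later published a journal version [Wen and Topcu, 2022]. We have not seen the proofs in those two texts, so our comparison is with the method that the conference paper says it follows.

Summing a recursion for the gap between optimistic and actual values is a known device in discounted regret analysis [He *et al.*, 2021]. The closest PAC argument is that of Zhang *et al.* [2021] for MDPs. They clip Bellman errors, unroll them over a finite horizon, and use a concentration lemma to pass to the observed trajectory. Clipping also appears in [Simchowitz and Jamieson, 2019]. Our simplification is to clip the value gap itself and set it to zero when the model is inaccurate. The recursion then closes after one step and holds on every history, so plain expectations suffice.

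The estimation and optimism arguments in Lemma 3 are standard. Lemma 1 is the end-component argument of [de Alfaro, 1997], used for a similar purpose in [Wen and Topcu, 2015]. Mixing in a Büchi strategy with small probability appears in [Chatterjee *et al.*, 2012].

## 2 Preliminaries

A *turn-based stochastic Büchi game* has a finite state set $S$, divided into system states $S_s$ and environment states $S_e$, a finite action set $A$, and accepting states $F\subseteq S$. The owner of the current state $s$ chooses an action $a$ from a nonempty set $A(s)\subseteq A$. The next state $s'$ is drawn from a distribution $T(s,a)$ with support $E(s,a)$, and the system receives $\mathcal R(s,a,s')\ge0$. Strategies may be randomized and depend on the history. A *memoryless* system strategy $\sigma$ uses a fixed distribution $\sigma(s)$ at each $s\in S_s$.

**The Almost-Sure Winning Objective** A system strategy is *almost-sure winning at* $s$ if, from $s$ and against every environment strategy, it visits $F$ infinitely often with probability one. When no state is named, we mean at every state.

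Let $W$ be the set of states of the input game $G^{in}$ at which such a strategy exists. An almost-sure winning strategy remains so after any history of positive probability, so it never leaves $W$. Restricting $G^{in}$ to $W$ and deleting the system actions that can leave $W$ therefore gives a game $G$ in which every state has an almost-sure winning strategy. No environment action at a state of $W$ is lost, so strategies that win in $G$ also win in $G^{in}$. As in [Wen and Topcu, 2016], play starts in $W$, and all notation below refers to $G$.

**The Discounted-Sum Objective** Fix $\gamma\in(0,1)$. Write $V_\sigma(s)$ for the worst-case expected discounted reward of $\sigma$ from $s$, and $Q_\sigma(s,a)$ for the same quantity with first action $a$. The optimal values are the unique solution of the equations [Shapley, 1953]

$$Q^*(s,a)=\sum_{s'}T(s,a)(s')\big(\mathcal R(s,a,s')+\gamma V^*(s')\big),$$

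$$V^*(s)=\max_aQ^*(s,a)\ \ (s\in S_s),\qquad V^*(s)=\min_aQ^*(s,a)\ \ (s\in S_e).$$

## 3 Problem Formulation

The assumptions are those of Wen and Topcu.

**Assumption 1.** *Transitions and their rewards are observed as they occur.*

**Assumption 2.** *The learner is given the sets $E(s,a)$, but not $T$.*

**Assumption 3.** *The learner is given a bound $R_{max}>0$ on the rewards, but not $\mathcal R$.*

Put $H=R_{max}/(1-\gamma)$ and $B=H/(1-\gamma)$. Fix any environment strategy and any rule for the learner's free choices. The learner's current strategy $\sigma_t$ is then a function of the history $(s_0,a_0,\dots,s_t)$. Write $\mathbb E_t$ for expectation given this history and $r_t$ for the reward at step $t$.

The *future discounted reward* $J_t$ can be read in three ways, and our proof covers each:

- the learner's actual return, $\mathbb E_t\sum_{k\ge0}\gamma^kr_{t+k}$;
- the same expectation if the system keeps $\sigma_t$ forever;
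- the worst-case value $V_{\sigma_t}(s_t)$, when the environment always picks an action minimizing $Q_{\sigma_t}(s_t,\cdot)$.

Without a condition on the environment, no learner can meet the third reading (Example 3).

Let $J_t(a)$ be the corresponding quantity when $a_t=a$. We use only that $J_t,J_t(a)\in[0,H]$, that $J_t=\mathbb E_tJ_t(a_t)$, and that

$$J_t(a)=\mathbb E_t[r_t+\gamma J_{t+1}\mid a_t=a]\tag{1}$$

whenever playing $a$ cannot change the learner's strategy. In each reading, these identities follow by conditioning on the first step.

**Problem 1.** *Given $\varepsilon>0$ and $\delta_c\in(0,1)$, keep every $\sigma_t$ memoryless and almost-sure winning, and ensure with probability at least $1-\delta_c$ that $J_t\ge V^*(s_t)-\varepsilon$ at all but polynomially many steps.*

Since $V^*\le H$, the reward requirement is vacuous for $\varepsilon\geq H$. We therefore take $\varepsilon\le H$.

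## 4 Main Approach

We first recall the algorithm. Its parameters are

$$\ell=\max\Big\{1,\log_\gamma\frac{\varepsilon}{6B}\Big\},\qquad \delta=\frac{\varepsilon}{6B|S|\ell},\qquad K=\frac1{2\delta^2}\ln\frac{4|A||S|^2}{\delta_c},$$

$$p=\frac{\varepsilon}{12B-\varepsilon},\qquad\varepsilon_1=\frac{\varepsilon(1-\gamma)}{12}.$$

A pair $(s,a)$ becomes *known* after $\lceil K\rceil$ plays, or after one play if $|E(s,a)|=1$. The learner's *model* gives a known pair the empirical distribution $\bar T(s,a)$ and the rewards observed in those plays. It gives an unknown pair the uniform distribution on $E(s,a)$ and reward $H$. The optimal values $\bar V,\bar Q$ of the model thus lie in $[0,B]$, and $\bar Q\ge H$ on unknown pairs. Initially $\bar Q\equiv B$.

The *hat game* $\hat G$ inserts a coin toss at each system state $s$. Play moves to a new state $s^1$ with probability $p$, and otherwise to a new state $s^2$. All of $A(s)$ is available at $s^1$, but only actions with $\bar Q(s,a)\ge\bar V(s)-\varepsilon_1$ are available at $s^2$. The accepting set is still $F$. Actions keep their full successor sets $E(s,a)$, including successors not yet observed. By Lemma 1 below, the probabilities on these sets do not matter. A memoryless strategy in $\hat G$ is a pair $(\alpha,\beta)$, giving the distributions used at $s^1$ and $s^2$.

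> **Algorithm 1** (Algorithm 2 of [Wen and Topcu, 2016], corrected)
>
> 1. Let $\sigma$ be any memoryless almost-sure winning strategy in $G$.
> 2. Follow $\sigma$ until a pair of either player becomes known.
> 3. Recompute $\bar V$, $\bar Q$ and $\hat G$. Choose any memoryless almost-sure winning $(\alpha,\beta)$ in $\hat G$, set $\sigma\leftarrow p\alpha+(1-p)\beta$, and return to step 2.

There are three corrections to the printed pseudocode. Section 5 shows that none can be omitted.

- **(C1)** The printed $\varepsilon_1=\varepsilon/12$ is multiplied by $1-\gamma$.
- **(C2)** The logarithm defining $\ell$ is raised to $1$ if it is smaller. This matters only when $\gamma<\varepsilon/(6B)$.
- **(C3)** Observed rewards enter the model when their pair becomes known. The printed line 16 enters them immediately.

With $\eta=\varepsilon(1-\gamma)/10$, the parameters satisfy

$$\varepsilon_1\le\eta,\qquad pH\le\eta,\qquad p\le\frac{1-\gamma}{10},\qquad\frac{B|S|\delta}2\le\eta.\tag{2}$$

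The middle two follow from $p\le\varepsilon/(11B)$ and $\varepsilon\le H$. The last says $\ell(1-\gamma)\ge5/6$, and follows from Bernoulli's inequality: $1-\ell(1-\gamma)\le\gamma^\ell\le\varepsilon/(6B)\le1/6$.

We begin with the Büchi objective. A *trap* for a memoryless strategy $\sigma$ is a nonempty set $C$ of non-accepting states with two closure properties:

- at each system state $s\in C$, every action $a$ in the support of $\sigma(s)$ has $E(s,a)\subseteq C$;
- at each environment state $s\in C$, some action $a$ has $E(s,a)\subseteq C$.

**Lemma 1.** *In any turn-based stochastic Büchi game, a memoryless strategy is almost-sure winning if and only if it has no trap.*

*Proof.* From a trap, the environment can avoid $F$ forever. Conversely, fix an initial state and an environment strategy, and let $C$ be the set of states visited infinitely often. Almost surely, each of the finitely many distributions $\sigma(s)$ and $T(s,a)$, if sampled infinitely often, yields every point of its support infinitely often. At each environment state of $C$, some action is played infinitely often. So $C$ almost surely has both closure properties, and if there is no trap it meets $F$. ∎

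**Lemma 2.** *The choices in Algorithm 1 always exist, and every $\sigma_t$ is memoryless and almost-sure winning.*

*Proof.* A strategy with full support has no trap in $G$, since from such a trap the environment could defeat every system strategy. So step 1 is possible.

A trap for $p\alpha+(1-p)\beta$ in $G$ becomes a trap for $(\alpha,\beta)$ in $\hat G$ when we add $s^1,s^2$ for each of its system states $s$. Conversely, a trap in $\hat G$ intersected with $S$ is a trap in $G$. By Lemma 1, either strategy is almost-sure winning exactly when the other is. Hence every choice in step 3 gives a winning $\sigma$. A choice exists, because uniform $\alpha$ and any $\beta$ give $\sigma$ full support. ∎

We turn to the rewards. Call the model *accurate* if $|\bar T(s,a)(s')-T(s,a)(s')|\le\delta$ for all known pairs $(s,a)$ and all $s'$.

**Lemma 3.** *With probability at least $1-\delta_c/2$, the model is accurate at all times. An accurate model satisfies $V^*\le\bar V+\varepsilon/10$ and, on known pairs,*

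$$\Big|\bar Q(s,a)-\sum_{s'}T(s,a)(s')\big(\mathcal R(s,a,s')+\gamma\bar V(s')\big)\Big|\le\eta.\tag{3}$$

*Proof.* Generate the play by drawing in advance an i.i.d. list of successors for each pair. By Hoeffding's inequality [1963], a frequency in $n$ independent trials differs from its probability by more than $\delta$ with probability at most $2e^{-2n\delta^2}$. For $n=\lceil K\rceil$ this is at most $\delta_c/(2|A||S|^2)$. Pairs with one successor are estimated exactly. A union bound gives the first claim.

Let $f(s')=\mathcal R(s,a,s')+\gamma\bar V(s')\in[0,B]$. The left side of (3) equals $|\sum_{s'}(\bar T-T)(s,a)(s')\,(f(s')-B/2)|$, which is at most $|S|\delta B/2\le\eta$.

Finally, let $m=\max\{0,\max_s(V^*(s)-\bar V(s))\}$. On known pairs, (3) gives $Q^*\le\bar Q+\eta+\gamma m$. On unknown pairs, $Q^*\le H\le\bar Q$. Taking the maximum or minimum over actions gives $m\le\eta+\gamma m$, so $m\le\varepsilon/10$. ∎

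Write $\bar V_t,\bar Q_t$ for the model's values just before $a_t$ is chosen. Let $u_t=1$ if $(s_t,a_t)$ is unknown at that moment, and $u_t=0$ otherwise. Define

$$\Delta_t=\bar V_t(s_t)-J_t,\qquad X_t=\begin{cases}\max\{0,\Delta_t-\varepsilon/3\}&\text{if the model at time $t$ is accurate,}\\0&\text{otherwise.}\end{cases}$$

The excess $X_t$ lies in $[0,B]$ and is determined by the history. The next lemma replaces the explore-or-exploit analysis.

**Lemma 4.** *At every step, $(1-p)X_t\le\mathbb E_t[\gamma X_{t+1}+Bu_t]$.*

*Proof.* We may assume $X_t>0$, so the model is accurate and $X_t=\Delta_t-\varepsilon/3$. First,

$$(1-p)\bar V_t(s_t)\le\mathbb E_t\bar Q_t(s_t,a_t)+\eta.$$

Indeed, at environment states, and everywhere before the first update, every action has $\bar Q_t\ge\bar V_t$. Otherwise the action has $\bar Q_t\ge\bar V_t-\varepsilon_1$ with probability at least $1-p$, and $\bar Q_t\ge0$ always. Subtracting $(1-p)J_t$, which is at least $J_t-\eta$ by (2), gives

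$$(1-p)\Delta_t\le\mathbb E_t\big[\bar Q_t(s_t,a_t)-J_t(a_t)\big]+2\eta.\tag{4}$$

If $(s_t,a)$ is unknown, then $\bar Q_t(s_t,a)-J_t(a)\le B$. If it is known, playing it changes neither the model nor the strategy. In particular the model stays accurate, so (1) and (3) give

$$\bar Q_t(s_t,a)-J_t(a)\le\eta+\gamma\,\mathbb E_t[\Delta_{t+1}\mid a_t=a]\le\eta+\frac{\gamma\varepsilon}3+\gamma\,\mathbb E_t[X_{t+1}\mid a_t=a].$$

Substituting the two cases into (4),

$$(1-p)\Delta_t\le3\eta+\frac{\gamma\varepsilon}3+\mathbb E_t[\gamma X_{t+1}+Bu_t].$$

Since $p\le(1-\gamma)/10$, we have $3\eta+\gamma\varepsilon/3\le(1-p)\varepsilon/3$, and the lemma follows. ∎

Summing this inequality proves the theorem of Wen and Topcu.

**Theorem 1.** *Under Assumptions 1–3, the strategy in Algorithm 1 is always memoryless and almost-sure winning. With probability at least $1-\delta_c$, we have $J_t\ge V^*(s_t)-\varepsilon$ at all but at most $2M/\delta_c$ steps, where*

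$$M=\frac{3B(N+1)}{\varepsilon(1-\gamma)},\qquad N=|S||A|\lceil K\rceil.$$

*This bound is polynomial in $|S|$, $|A|$, $1/\varepsilon$ and $1/\delta_c$, and also in $R_{max}$ and $1/(1-\gamma)$.*

*Proof.* The first claim is Lemma 2. On every run, $\sum_tu_t\le N$. Taking expectations in Lemma 4 and summing over $t<n$ therefore gives

$$(1-p-\gamma)\sum_{t<n}\mathbb EX_t\le\gamma\,\mathbb EX_n+BN\le B(N+1).$$

Let $Z$ be the number of steps with $X_t>\varepsilon/2$. Since $1-p-\gamma\ge0.9(1-\gamma)$, letting $n\to\infty$ gives $\mathbb EZ\le(2/\varepsilon)\sum_t\mathbb EX_t\le M$.

By Markov's inequality and Lemma 3, with probability at least $1-\delta_c$ we have $Z\le2M/\delta_c$ and the model is always accurate. On this event, every step not counted by $Z$ satisfies

$$V^*(s_t)-J_t\le\frac\varepsilon{10}+\Delta_t\le\frac\varepsilon{10}+\frac\varepsilon3+\frac\varepsilon2<\varepsilon.$$

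The bound is polynomial because $\ell\le1+\ln(6B/\varepsilon)/(1-\gamma)$. ∎

**Remark.** A standard restart argument makes the dependence on $1/\delta_c$ polylogarithmic, although the theorem does not require it. The summation works equally well conditionally on any history. So after any history, the probability of at least $\lceil2M\rceil$ further counted steps is at most $1/2$. Restarting after every $\lceil2M\rceil$ counted steps gives $\Pr(Z\ge j\lceil2M\rceil)\le2^{-j}$. Thus $2M/\delta_c$ can be replaced by $\lceil2M\rceil\lceil\log_2(2/\delta_c)\rceil$.

## 5 Examples

These examples justify the corrections and the definition of $J_t$. They play no part in the proof. Throughout, $R_{max}=1$ and every state is accepting. Every strategy is then winning, so step 3 may choose the same action at $s^1$ and $s^2$ whenever it is available at $s^2$.

**Example 1 (C1).** Take $\gamma=0.95$, $\varepsilon=1$, and one system state with two loops $a,b$ of rewards $1$ and $11/12$. The learner may play $a$ and then $b$. Both are now known, and their $\bar Q$-values differ by $1/12$. With $\varepsilon_1=\varepsilon/12$, it may play $b$ forever. At all later steps, $V^*-J_t=(1/12)/(1-\gamma)=5/3>\varepsilon$. The same game shows that the $\varepsilon_1$ term in Lemma 2 of [Wen and Topcu, 2016] needs a factor $1/(1-\gamma)$.

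**Example 2 (C2 and C3).** Take $\varepsilon=0.1$, $\delta_c=0.05$, and system states $s,y,z$, starting at $s$. Action $a$ at $s$ leads to $y$ with probability $0.9$ and reward $1$, and otherwise to $z$ with reward $0$. Action $b$ leads to $y$ with reward $0.7$. Both $y$ and $z$ return to $s$ with reward $0$. Playing $b$ forever loses at least $0.2>\varepsilon$ at every visit to $s$.

Without (C2), $K\to0$ as $\gamma\to0$, so for small $\gamma$ one sample makes a pair known. Let the learner start with $a$. With probability $0.1>\delta_c$ it reaches $z$, estimates the reward of $a$ as $0$, and may play $b$ forever.

Without (C3), take $\gamma=1/2$. Let the learner play $b$ once and then switch to $a$, which is unknown and hence greedy. With probability $0.09>\delta_c$, the first two plays of $a$ reach $y$ and then $z$. Leaving $z$ triggers an update. The pair $(s,a)$ is still unknown, so it has uniform transitions, but its model rewards are now $1$ and $0$. Their mean is $0.5<0.7$, and the learner may play $b$ forever.

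**Example 3 (worst-case values).** Take $\gamma=1/2$. At the initial state $e$, the environment may stay or move to a system state $s$, with reward $1$ either way. The state $s$ has two loops, with rewards $0$ and $1$ in an unknown order. In both versions of the game, $V^*(e)=2$.

If the environment stays forever, any learner sees the same history in both versions. In at least one version, then, with probability at least $1/2$, it gives the zero loop weight at least $1/2$ at infinitely many steps. At those steps $V_{\sigma_t}(e)\le3/2$. So no PAC guarantee on $V_{\sigma_t}(s_t)$ holds against all environments.

## 6 Conclusion

We proved the PAC theorem of Wen and Topcu under its original assumptions, for their algorithm with three corrections without which it fails. Almost-sure winning depends only on supports. The reward guarantee follows by summing one inequality for the clipped value gap, which accounts at once for estimation error, randomization, exploration and the environment's moves.
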